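# Convergence of Methods of Linear Interpolation near the Kantorovich Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the semilocal convergence of the Secant and Kurchatov methods in Banach spaces. Let $c$ bound the first step, let the normalized derivative be $2p$-Lipschitz, and let the central divided difference with step $h$ differ from it by at most $q\|h\|^2$. For coinciding starting points and $p^2\ge5q$, we prove that Kurchatov's method converges with R-order at least two whenever $4pc\le1-16^{3-p^2/q}$. Thus the loss against the Kantorovich bound $4pc\le1$, previously of order $q/p^2$, is exponentially small. Under these hypotheses the base 16 is best possible and the error estimates are attained. For the Secant method, the larger of the two Lipschitz constants of the divided difference is replaced by the smaller one. An exponentially small loss is also obtained when the divided difference is close to the mean value of the derivative.

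## 1. Introduction

Let $B_1,B_2$ be Banach spaces, $\Omega\subset B_1$ an open set and $F:\Omega\to B_2$. We approximate a root of
$$F(x)=0\tag{1}$$
by the Secant method
$$x_{n+1}=x_n-A_n^{-1}F(x_n),\qquad A_n=[x_n,x_{n-1};F],\tag{2}$$
and by Kurchatov's method [2]
$$x_{n+1}=x_n-A_n^{-1}F(x_n),\qquad A_n=[2x_n-x_{n-1},x_{n-1};F].\tag{3}$$

Argyros, Shakhno and Yarmola [1], continuing [3], analysed both methods by Kantorovich's majorant principle [4]. Let $a=\|x_0-x_{-1}\|$, and let $c$ bound the first step. Their Theorems 1 and 5 require, respectively,
$$4pc\le(1-pa)^2,\qquad c(1-2qa^2)\le\max_{t\ge0}\big\{(1-qa^2)t-(p+qa)t^2-qt^3\big\}.\tag{4}$$
Here $p$ is the larger of the Lipschitz constants of the divided difference in its two arguments, and $q$ is the Lipschitz constant of the second divided difference. For $a=0$ the second criterion reads $4pc\le1-q/(2p^2)+O(q^2/p^4)$, although a root exists whenever $4pc\le1$.

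Sharp results for (2) with a single constant are given in [5,6]. Center-Lipschitz conditions for (2) are used in [7,8], and further theorems for (3) and its variants appear in [9–11]. We know of no earlier criterion for (3) that avoids a loss of first order in $q$ when the center and ordinary constants coincide.

In this work the iterates are compared with those of an ideal method applied to the same operator. For (3) the ideal method is Newton's. One real sequence majorizes the ideal iterates, and a second majorizes the distance from them (Theorem 2). This gives exponentially small losses for sufficiently accurate divided differences (Theorems 3 and 4). For example, when $a=0$ and $q=p^2/10$, the admissible range of $4pc$ for (3) grows from about $0.955$ to $1-16^{-7}$. Theorem 5 shows that an exponentially small loss cannot be avoided for (3).

Comparing perturbed and exact Newton iterates is a known device in the study of rounding errors and discretization [12,13]. Here it is carried through the long, slow phase that occurs near the Kantorovich bound. We do not use center constants, so criteria based on them remain useful when they are much smaller than $p$.

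## 2. Divided Differences That Are Lipschitz in One Argument

We write $U(x,r)$ and $\overline U(x,r)$ for open and closed balls.

**Definition 1.** *A divided difference of $F$ is a family of operators $[x,y;F]\in\mathcal L(B_1,B_2)$ such that*
$$[x,y;F](x-y)=F(x)-F(y),\tag{5}$$
*and $[x,x;F]=F'(x)$ wherever the derivative exists. It is symmetric if $[x,y;F]=[y,x;F]$.*

Throughout, $x_{-1},x_0\in\Omega$ are such that $A_0$ is defined and invertible. We replace $F$ by $A_0^{-1}F$, which does not change the iterates. Thus $A_0=I$, and all constants refer to this normalized operator.

**Lemma 1.** *Let $D\subset\Omega$ be open. Suppose that one of the two inequalities*
$$\|[x,y;F]-[x,z;F]\|\le p\|y-z\|,\qquad\|[y,x;F]-[z,x;F]\|\le p\|y-z\|\tag{6}$$
*holds for all $x,y,z\in D$. Then $F$ is Fréchet differentiable on $D$, and*
$$\|[x,y;F]-F'(z)\|\le p(\|x-z\|+\|y-z\|),\qquad x,y,z\in D.\tag{7}$$
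*In particular, $F'$ is $2p$-Lipschitz on $D$.*

**Proof.** Interchanging the arguments if necessary, assume the first inequality. Differentiability follows from $F(x+h)-F(x)=[x,x+h;F]h$. By (5),
$$F(z+th)-F(z)=\big([x,z+th;F]-[x,z;F]\big)(z-x)+t[x,z+th;F]h.$$
Divide by $t$ and let $t\to0$. This gives $\|F'(z)-[x,z;F]\|\le p\|x-z\|$. One more use of (6) yields (7). □

From now on $p,c>0$, $0\le b<1$, and
$$\|F(x_0)\|\le c,\qquad\|I-F'(x_0)\|\le b.\tag{8}$$
The polynomial $\varphi(t)=pt^2-(1-b)t+c$ has a real root exactly when
$$4pc\le(1-b)^2.\tag{9}$$
We call (9) the Kantorovich bound. Assume it holds, and let $t_*$ be the smaller root. To treat both methods together, put
$$m=n-1\ \text{ for method (2)},\qquad m=n\ \text{ for method (3)}.$$
Define
$$t_0=0,\quad t_1=c,\quad t_{n+1}=t_n+\frac{\varphi(t_n)}{1-b-p(t_n+t_m)}\ \ (n\ge1),\qquad\kappa_n=t_{n+1}-t_n.\tag{10}$$
These are Secant or Newton steps for $\varphi$, and $c<t_*$. Hence $t_n$ increases strictly to $t_*$, and
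$$\varphi(t_1)=bc+pc^2,\qquad\varphi(t_{n+1})=p\kappa_n(t_{n+1}-t_m)\quad(n\ge1).\tag{11}$$

**Theorem 1.** *Suppose that (8) and (9) hold, $F$ is continuous on $\overline U(x_0,t_*)\subset\Omega$, and one of the inequalities (6) holds on $U(x_0,t_*)$. Then method (2) is well defined and converges to a root $x_*$ of (1), with $\|x_n-x_*\|\le t_*-t_n$.*

**Proof.** We show by induction that $\|x_n-x_{n-1}\|\le\kappa_{n-1}$ and $\|F(x_n)\|\le\varphi(t_n)$. For $n=1$, use (7), (8) and $F(x_1)=([x_1,x_0;F]-I)(x_1-x_0)$.

If the claim holds up to $n$, then (7) gives $\|I-A_n\|\le b+p(t_n+t_{n-1})<1$. By the Banach lemma, $\|x_{n+1}-x_n\|\le\kappa_n$. Applying (7) twice with $z=x_n$, we get
$$\|F(x_{n+1})\|=\|([x_{n+1},x_n;F]-A_n)(x_{n+1}-x_n)\|\le p(\kappa_n+\kappa_{n-1})\kappa_n=\varphi(t_{n+1}).$$
Thus $\{x_n\}$ is a Cauchy sequence, and the assertions follow in the limit. □

**Remark 1.** If the set on which (6) holds contains $x_{-1}$, then $b=pa$ is admissible. So the first criterion in (4) is valid with the minimum of the two Lipschitz constants in place of their maximum. The example $F=-\varphi$ shows that this is sharp.

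The other constant may be infinite. In $\mathbb R^2$, add to a Lipschitz divided difference the operator $h\mapsto\psi(x)\det(x-y,h)w$, where $w\ne0$ and $\psi$ is bounded and discontinuous.

Convergence under condition (7) is known [5,6]. The contribution here is Lemma 1.

## 3. Two Majorizing Sequences

Let $U=\overline U(x_0,R)$ and $M(x,y)=\int_0^1F'(y+t(x-y))\,dt$. The remaining results use the conditions (H):

**(h₁)** $U\subset\Omega$ for method (2), and $\overline U(x_0,3R)\subset\Omega$ for method (3). The operator $F$ is Fréchet differentiable on $U$, and (8) holds.

**(h₂)** $\|F'(x)-F'(y)\|\le2p\|x-y\|$ for $x,y\in U$.

**(h₃)** For a continuous nondecreasing function $\omega$, positive on $(0,\infty)$, and all $x,y\in U$,
$$\|[x,y;F]-M(x,y)\|\le\omega(\|x-y\|)\quad\text{for method (2)},$$
$$\|[2x-y,y;F]-F'(x)\|\le\omega(\|x-y\|)\quad\text{for method (3)}.$$

**Remark 2.** By Lemma 1, either inequality (6) with a constant $P$ implies (h₂) with some $p\le P$. For method (2) it also implies (h₃) with $\omega(s)=\gamma s$ and some $\gamma\le P$.

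If the first and second divided differences are symmetric in their nodes, then
$$[2x-y,y;F]-F'(x)=\big([2x-y,y,x;F]-[x,y,x;F]\big)(x-y).$$
This identity underlies the analysis of (3) in [1]. With the second-order Lipschitz condition imposed there, it gives (h₃) with $\omega(s)=qs^2$, and (8) with $b=qa^2$.

Put $\beta_0=\beta_1=0$ and $s_n=\kappa_n+\beta_n+\beta_{n+1}$. For $n\ge1$, as long as $D_n>0$, define
$$\begin{aligned}D_n&=1-b-p(t_n+t_m+\beta_n+\beta_m)-\omega(s_{n-1}),\\ D_n\beta_{n+1}&=p\big(\beta_n(t_{n+1}-t_m)+\beta_m\kappa_n+\beta_n\beta_m\big)+\omega(s_{n-1})(\kappa_n+\beta_n).\end{aligned}\tag{12}$$

**Theorem 2.** *Let (H) and (9) hold. Suppose that $D_n>0$ and $t_n+\beta_n\le R$ for all $n\ge1$, and that $\beta_n\to0$. Then the corresponding method (2) or (3) is well defined, stays in $U$ and converges to a root $x_*$ of (1). Moreover,*
$$\|x_n-x_*\|\le t_*-t_n+\beta_n,\qquad n\ge0.\tag{13}$$

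**Proof.** Set
$$\Lambda(x,y;w)=F(x)+M(x,y)(w-x)=F(y)+M(x,y)(w-y).$$
The map $M$ is $p$-Lipschitz in each argument. Use the second expression to change $x$, and then the first to change $y$. We obtain
$$\|\Lambda(x,y;w)-\Lambda(x',y';w)\|\le p\|x-x'\|\,\|w-y\|+p\|y-y'\|\,\|w-x'\|.\tag{14}$$

Define the ideal iterates by $z_0=x_0$, $z_1=x_1$ and $\Lambda(z_n,z_m;z_{n+1})=0$. We claim that $\|z_n-z_{n-1}\|\le\kappa_{n-1}$ and $\|F(z_n)\|\le\varphi(t_n)$. For $n=1$ this follows from (8) and (h₂). If it holds up to $n$, then
$$\|I-M(z_n,z_m)\|\le b+p(t_n+t_m)<1.$$
So $z_{n+1}$ exists and $\|z_{n+1}-z_n\|\le\kappa_n$. Inequality (14) with $x'=y'=w=z_{n+1}$, together with (11), gives $\|F(z_{n+1})\|\le\varphi(t_{n+1})$. Hence $z_n$ tends to a root $x_*$, and $\|z_n-x_*\|\le t_*-t_n$.

It remains to prove that $\|x_n-z_n\|\le\beta_n$. Assume this up to some $n\ge1$. Then $x_0,\dots,x_n\in U$ and $\|x_n-x_{n-1}\|\le s_{n-1}$. The operator $E_n=A_n-M(x_n,x_m)$ therefore has norm at most $\omega(s_{n-1})$. It follows that $\|I-A_n\|\le1-D_n$, so $\|A_n^{-1}\|\le1/D_n$. Next,
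$$-A_n(x_{n+1}-z_{n+1})=\Lambda(x_n,x_m;z_{n+1})-\Lambda(z_n,z_m;z_{n+1})+E_n(z_{n+1}-x_n).$$
By (14), the norm of the right side is at most
$$p\beta_n(t_{n+1}-t_m+\beta_m)+p\beta_m\kappa_n+\omega(s_{n-1})(\kappa_n+\beta_n)=D_n\beta_{n+1}.\qquad\square$$

**Corollary 1.** *Let (H) hold, and let the iterates stay in $U$ and converge to a root $x_*$ with $b+2p\|x_*-x_0\|<1$. (In Theorem 2 this is so if (9) is strict.) Then the R-order is at least $\frac{1+\sqrt5}2$ for (2) with $\omega(s)=\gamma s$, and at least $2$ for (3) with $\omega(s)=qs^2$.*

**Proof.** The operators $A_n$ tend to the invertible operator $F'(x_*)$. Put $\delta_n=\|x_n-x_*\|$. From $A_n(x_{n+1}-x_*)=(A_n-M(x_n,x_*))(x_n-x_*)$ we get
$$\delta_{n+1}\le C\big(\delta_m+\omega(\delta_n+\delta_{n-1})\big)\delta_n.$$
So $\delta_n$ is eventually nonincreasing. For (2) this gives $\delta_{n+1}=O(\delta_n\delta_{n-1})$. For (3), the numbers $u_n=\max\{\delta_n,\delta_{n-1}^2\}$ satisfy $u_{n+1}=O(u_n^2)$. □

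To verify the hypotheses of Theorem 2, assume that (9) is strict and rescale. Let
$$R_0=\frac{1-b}{2p},\quad\Delta=\sqrt{1-\frac{4pc}{(1-b)^2}},\quad d_n=1-\frac{t_n}{R_0},\quad\varepsilon_n=\frac{\Delta^2}{d_nd_m},$$
and put $\alpha_n=\beta_n/R_0$, $\hat s_n=s_n/R_0$, $\hat\omega(s)=\omega(R_0s)/(1-b)$. Then $d_0=1$, $d_1\ge\frac12$, $d_n\downarrow\Delta$ and $\varepsilon_n\uparrow1$. Formulas (10) and (12) become
$$d_{n+1}(d_n+d_m)=(1+\varepsilon_n)d_nd_m,\quad\text{whence }d_{n+1}\ge d_n/2,\tag{15}$$
$$(d_n+d_m-\alpha_n-\alpha_m)\alpha_{n+1}=\alpha_n(d_m-d_{n+1})+\alpha_m(d_n-d_{n+1})+\alpha_n\alpha_m+2\hat\omega(\hat s_{n-1})\hat s_n.\tag{16}$$
For methods (2) and (3), respectively, (15) gives
$$d_{n+1}d_n-\Delta^2=\frac{d_{n-1}(d_n^2-\Delta^2)}{d_n+d_{n-1}}\le\frac{d_nd_{n-1}-\Delta^2}2,\qquad d_{n+1}^2-\Delta^2=\frac{(d_n^2-\Delta^2)^2}{4d_n^2}\le\frac{d_n^2-\Delta^2}4.$$
Consequently,
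$$\varepsilon_n^{-1}-1\le2^{1-n}\Delta^{-2}\ \text{ for (2)},\qquad\varepsilon_n^{-1}-1\le4^{1-n}\Delta^{-2}\ \text{ for (3)}.\tag{17}$$

**Lemma 2.** *Let $N\ge1$ and $D_1,\dots,D_{N-1}>0$. Let $0\le\rho_{N-1}\le\rho_N\le\dots\le\frac14$, with $\alpha_k\le\rho_kd_k$ for $k=N-1,N$. Put $\sigma_0=1-d_1$ and $\sigma_k=\frac12d_k(1+2\rho_k+\rho_{k+1})$ for $k\ge1$. Suppose that, for all $n\ge N$,*
$$\rho_{n+1}(1-\rho_n)(1+\varepsilon_n)\ge\rho_n(1+\rho_n-\varepsilon_n)+I_n,\qquad I_n=\frac{2\hat\omega(\sigma_{n-1})\sigma_n}{d_nd_m}.\tag{18}$$
*Then $D_n>0$, $\alpha_n\le\rho_nd_n$ and $t_n+\beta_n\le R_0$ for all $n\ge N$, and $\beta_n\to0$.*

**Proof.** Assume the bounds on $\alpha_k$ up to the index $n$. Substitute $\rho_{n+1}d_{n+1}$ for $\alpha_{n+1}$ on both sides of (16). By (15), we then have $\hat s_{n-1}\le\sigma_{n-1}$ and $\hat s_n\le\sigma_n$. After division by $d_nd_m$, the left side of (16) is at least that of (18), and the right side is at most that of (18).

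Thus $D_nR_0\rho_{n+1}d_{n+1}$ is at least the right side of the second line of (12), which is positive. Hence $D_n>0$ and $\alpha_{n+1}\le\rho_{n+1}d_{n+1}$. The inequality $t_n+\beta_n\le R_0$ is equivalent to $\alpha_n\le d_n$.

Let $\rho=\lim\rho_n>0$ and $\alpha=\limsup\alpha_n\le\rho\Delta$. If $\alpha>0$, then (16) yields $2(\Delta-\alpha)\le\alpha+4\hat\omega(2\alpha)$, and so
$$(2-3\rho)\Delta\le4\hat\omega(2\rho\Delta).$$
But $\sigma_n\to\frac12\Delta(1+3\rho)>2\rho\Delta$, so the limit of (18) gives the opposite strict inequality. Hence $\alpha=0$. □

**Remark 3.** Write $\nu=\sqrt{p/\gamma}$ for method (2) with $\omega(s)=\gamma s$, and $\mu=p^2/((1-b)q)$ for method (3) with $\omega(s)=qs^2$. Then $\hat\omega(s)$ equals $s/(2\nu^2)$ or $s^2/(4\mu)$. When $\rho_{n+1}=\frac14$, condition (18) follows from
$$\frac{7\varepsilon_n-2}{16}\ge\frac{49}{64\nu^2}\ \text{ for (2)},\qquad\frac{7\varepsilon_n-2}{16}\ge\frac{343\,d_n}{256\,\mu}\ \text{ for (3)}.\tag{19}$$
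Once true, (19) stays true for larger $n$. This gives a finite test: Theorem 2 applies with $R=R_0$ if $D_k>0$ for $k<N$, $\alpha_k\le d_k/4$ for $k\le N$, and (19) holds at $n=N$.

## 4. Semilocal Convergence of the Secant Method

**Theorem 3.** *Let (H) hold for method (2) with $R=R_0$ and $\omega(s)=\gamma s$. Suppose that $\nu=\sqrt{p/\gamma}\ge6$ and*
$$4pc\le(1-b)^2\Big(1-\frac{2^{1-\nu/2}}{\nu-1}\Big).\tag{20}$$
*Then the method is well defined and converges to a root of (1) with R-order at least $\frac{1+\sqrt5}2$, and (13) holds.*

**Proof.** Put $\rho=1/(2\nu)\le\frac1{12}$. We use Lemma 2 with $N=1$, $\rho_0=0$ and $\rho_n=\min\{(n-1)/\nu^2,\rho\}$. Condition (18) can be written as
$$(\rho_{n+1}-\rho_n)(1-\rho_n)+\varepsilon_n\big(\rho_{n+1}(1-\rho_n)+\rho_n\big)\ge2\rho_n^2+I_n.$$
Since $I_n\le\rho^2(1+3\rho)^2$, the right side is at most $\frac{57}{16}\rho^2$.

If $n\le\nu/2$, the first term on the left is at least $4\rho^2\cdot\frac{11}{12}>\frac{57}{16}\rho^2$.

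If $n>\nu/2$, then $\rho_{n+1}=\rho$, and $\varepsilon_n\ge2\rho$ by (17) and (20). Raising $\rho_n$ to $\rho$ only makes (18) harder to satisfy. The second term is then at least $2\rho^2(2-\rho)>\frac{57}{16}\rho^2$.

Theorem 2 and Corollary 1 complete the proof. □

**Remark 4.** The divided difference can have Lipschitz constant $p+\gamma$ in both arguments (see Example 1). For $a=0$, criterion (4) then gives only $4pc\le1-1/(1+\nu^2)$. Criterion (20) is weaker for $\nu\ge9$. For moderate $\nu$, the test of Remark 3 is preferable.

## 5. Semilocal Convergence of Kurchatov's Method

**Theorem 4.** *Let (H) hold for method (3) with $R=R_0$ and $\omega(s)=qs^2$. Suppose that $\mu=p^2/((1-b)q)\ge5$ and*
$$4pc\le(1-b)^2\big(1-16^{3-\mu}\big).\tag{21}$$
*Then the method is well defined and converges to a root of (1) with R-order at least two. Estimate (13) holds, and $\beta_n\le(R_0-t_n)/4$.*

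**Proof.** By induction in (10)–(12), decreasing $c$ does not increase any $\kappa_n$ or $\beta_n$ and does not decrease any $D_n$. So it suffices to treat equality in (21), that is, $\Delta^2=2^{12-4\mu}\le2^{-8}$.

Let $K$ be the first index with $\varepsilon_K\ge\frac12$. Since $\varepsilon_1\le4\Delta^2$, we have $K\ge2$. By (17), $1<4^{2-K}\Delta^{-2}$, so $2K<4\mu-8$. Put
$$W_n=4+2(K-n)<4\mu-4-2n.$$
We apply Lemma 2 with $N=1$ and
$$\rho_0=0,\qquad\rho_n=\frac{1-d_{n-1}}{W_n}\ \ (1\le n\le K),\qquad\rho_n=\frac14\ \ (n>K).$$
For $n\ge K$ we have $\varepsilon_n\ge\frac12$ and $d_n\le\sqrt2\,\Delta<0.09$. So (19) holds, and hence (18).

Now let $1\le n<K$, and write $W=W_{n+1}\ge4$. We have $I_n=j_nJ_n/(4\mu)$, where
$$J_n=(1+2\rho_{n-1}+\rho_n)^2(1+2\rho_n+\rho_{n+1}),$$
$$j_1=\frac{(1-d_1)^2}{d_1},\qquad j_n=\frac{d_{n-1}^2}{4d_n}=\frac{d_{n-1}-d_n}{1-\varepsilon_{n-1}^2}\quad(n\ge2).$$
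Since $d_1\ge\frac12$ and $(1+\varepsilon)(1-\varepsilon^2)\ge1$ on $[0,\frac12]$, it follows that
$$j_n\le(1+\varepsilon_n)(d_{n-1}-d_n).\tag{22}$$

Next, $\rho_{n+1}\le\frac1W$, $\rho_n\le\frac1{W+2}$ and $\rho_{n-1}\le\frac1{W+4}$. Therefore
$$\frac{WJ_n}{1-\rho_n}\le\frac{W^2+5W+2}{W+1}(1+2\rho_{n-1}+\rho_n)^2\le(W+4)(1+2\rho_{n-1}+\rho_n)^2.$$
If $n\le2$, then $\rho_{n-1}=0$ and $W<4\mu-8$, so the last expression is at most $W+7<4\mu$. If $n\ge3$, then $W<4\mu-12$ and $W$ is even, so it is at most
$$(W+4)\Big(1+\frac3{W+3}\Big)^2=W+10+\frac{15}{W+3}+\frac9{(W+3)^2}\le\max\{17,W+12\}\le4\mu.$$
Together with (22), this gives
$$\frac{I_n}{(1-\rho_n)(1+\varepsilon_n)}\le\frac{d_{n-1}-d_n}W.$$
Also,
$$\frac{\rho_n(1+\rho_n-\varepsilon_n)}{(1-\rho_n)(1+\varepsilon_n)}\le\frac{1-d_{n-1}}{W+2}\cdot\frac{W+3}{W+1}\le\frac{1-d_{n-1}}W.$$
The two right sides add up to $\rho_{n+1}$, which proves (18). Now apply Lemma 2, Theorem 2 and Corollary 1. □

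The next criterion needs no restriction on $\mu$.

**Proposition 1.** *Suppose that $\psi(t)=\varphi(t)+\frac8{27}qt^3$ has a positive root, and let $R$ be the smallest one. If (H) holds for method (3) with $\omega(s)=qs^2$, then the method is well defined and converges to a root in $U$ with R-order at least two.*

**Proof.** Let $u_0,\dots,u_n\ge0$ have sum $T$ and largest member $u_j$. Bound $u_{k-1}^2u_k$ by $u_j^2u_{k-1}$ for $k\le j$, and by $u_j^2u_k$ for $k>j$. This gives the elementary inequality
$$\sum_{k=1}^nu_{k-1}^2u_k\le u_j^2(T-u_j)\le\tfrac4{27}T^3.\tag{23}$$
Define $u_0=c$, $\tau_n=u_0+\dots+u_{n-1}$, and
$$r_n=\varphi(\tau_n)+2q\sum_{k=1}^{n-1}u_{k-1}^2u_k,\qquad G_n=1-b-2p\tau_n-qu_{n-1}^2,\qquad u_n=\frac{r_n}{G_n}.$$
We have $\tau_1<R$ and $r_1>0$. Suppose that $\tau_n<R$ and $r_n>0$, and put $u=R-\tau_n$. Applying (23) to $u_0,\dots,u_{n-1},u$ gives
$$r_n-G_nu+pu^2+qu_{n-1}^2u\le\psi(R)=0.$$
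Hence $G_n>0$, $\tau_{n+1}<R$ and $r_{n+1}=(pu_n+qu_{n-1}^2)u_n>0$.

Since $F(x_{n+1})=(M(x_{n+1},x_n)-A_n)(x_{n+1}-x_n)$, induction now gives $\|F(x_n)\|\le r_n$, $\|A_n^{-1}\|\le1/G_n$ and $\|x_{n+1}-x_n\|\le u_n$. So the iterates converge to a root in $U$. Finally, $\psi'(R)\le0$ implies $b+2pR<1$, and Corollary 1 applies. □

**Remark 5.** For every $q>0$, this criterion is strictly weaker than that of [1, Theorem 5]. Let $\bar h$ be the cubic in (4), let $\bar r$ be its maximum point, and put $b=qa^2$. That theorem also requires $a\le\bar r$. From $\bar h'(\bar r)=0$ we get $b\le\frac16$ and $\bar h(\bar r)\le\frac23(1-b)\bar r$. So (4) implies $c\le\frac56\bar r$, and
$$\psi(\bar r)\le2bc-qa\bar r^2-\tfrac{19}{27}q\bar r^3\le-\tfrac1{27}q\bar r^3<0.$$

## 6. Sharpness of the Estimates for Kurchatov's Method

**Theorem 5.** *Let $b=0$, $\omega(s)=qs^2$ and $\mu=p^2/q$. There is an absolute constant $C$ with the following property. In each case below, some operator in $\ell_1$ with a symmetric divided difference satisfies (H) for method (3), with $R=R_0$ and $x_{-1}=x_0$, and behaves as stated.*

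*(i) If $\mu\ge5$ and (21) holds, then (13) is an equality for every $n$.*

*(ii) If $\mu$ is sufficiently large and $4pc=1-\mu^{-C}16^{-\mu}$, then some $A_n$ is singular.*

*(iii) If $\mu$ is sufficiently large and $4pc=1-e^{-C\mu}$, then some $A_n$ is singular, although $[x,y;F]=M(x,y)$, $\|F''\|\le2p$, and $F''$ is $6q$-Lipschitz on $\Omega$.*

By (ii), the base 16 in (21) cannot be increased under (H). In (iii), the first and second divided differences are Lipschitz with constants $p$ and $q$. So an exponentially small loss is unavoidable under the Lipschitz conditions of [1] as well.

**Proof.** By scaling, take $p=\frac12$. Then $R_0=1$, $q=1/(4\mu)$ and $\Delta^2=1-2c$.

*The operator.* Denote the unit vectors of $\ell_1$ by $e_0,e_1,\dots$, by $v_2,v_3,\dots$ and by $g$. Let $\xi_i$ be the coordinate along $e_i$. For $\theta\in[0,1]$, define a commutative bilinear product by
$$e_ie_i=e_{i+1},\qquad v_jv_j=-v_{j+1},\qquad e_ie_j=e_j,\quad v_iv_j=v_j\quad(i<j),$$
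$$e_iv_j=v_j\ \ (i\le j-2),\qquad e_iv_j=v_{j+1}\ \ (i\ge j-1),\qquad e_ig=v_jg=\theta g,\qquad gg=0.$$
The rule for the $e_i$ is that of Strahler numbers, whose connection with Newton's method is known [14,15].

Since $\|xy\|\le\|x\|\|y\|$, the operator
$$F_0(x)=x-ce_0-\tfrac12xx$$
has a 1-Lipschitz derivative. Its Newton iterates from $x_0=0$ are $z_n=\sum_{i<n}\kappa_ie_i$. Put $k_n=z_{n+1}-z_n$.

Consider the points $x_n=z_n+\zeta_nv_n$, where $\zeta_n\ge0$ and $\zeta_0=\zeta_1=0$. Terms involving $v_0$ or $v_1$ are omitted. We have
$$F_0(x_n)+F_0'(x_n)(z_{n+1}-x_n)=\tfrac12(k_n-\zeta_nv_n)^2-\tfrac12k_n^2=-\zeta_n\big(\kappa_n+\tfrac12\zeta_n\big)v_{n+1}$$
and $F_0'(x_n)v_{n+1}=(d_n-\zeta_n)v_{n+1}$. So if $A_n=F_0'(x_n)-\lambda_n(\cdot)v_{n+1}$ for a functional $\lambda_n$, the equation $F_0(x_n)+A_n(x_{n+1}-x_n)=0$ is equivalent to
$$(d_n-\zeta_n)\zeta_{n+1}=\zeta_n\big(\kappa_n+\tfrac12\zeta_n\big)+\lambda_n(x_{n+1}-x_n).\tag{24}$$

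In (i) and (ii) we take $F=F_0$. We put $[x,y;F]=F_0'(\frac{x+y}2)$, except on the distinct unordered pairs $\{2x_n-x_{n-1},x_{n-1}\}$, $n\ge1$, where its value is the above $A_n$. This is a symmetric divided difference satisfying (h₃), provided that
$$\lambda_n(x_n-x_{n-1})=0,\qquad\|\lambda_n\|\le q\|x_n-x_{n-1}\|^2.\tag{25}$$

*Part (i).* Take $\zeta_n=\beta_n$, so that $\|x_{n+1}-x_n\|=s_n$. By Theorem 4, $\beta_n\le d_n/4$. Hence $\omega(s_{n-1})\le qd_{n-1}^2\le d_n/10$, and $D_n\ge\beta_n+\omega(s_{n-1})$. Now (12) gives $\beta_{n+1}\le\kappa_n+\beta_n$. Therefore $\vartheta_n=\beta_n/(\kappa_{n-1}+\beta_{n-1})\le1$.

Let $\lambda_n/\omega(s_{n-1})$ take the values $1,1,-1,\vartheta_n,-\vartheta_n$ at $e_n,v_{n+1},v_n,e_{n-1},v_{n-1}$, respectively, and vanish at the other unit vectors. Then (25) holds, and $\lambda_n(x_{n+1}-x_n)=\omega(s_{n-1})s_n$. So (24) coincides with (12), and the $x_n$ are Kurchatov's iterates. Since $x_*=\sum_i\kappa_ie_i$, estimate (13) is an equality.

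*A condition for breakdown.* In (ii) and (iii), the $\zeta_n$ are determined by (24), with a nonnegative last term, as long as $\zeta_n<d_n$. They do not depend on $\theta$. If $\zeta_n\ge d_n$ for some $n$, choose $\theta=1/(t_n+\zeta_n)$. Then either an earlier operator is singular, or the method reaches $x_n$ and $A_ng=0$.

It therefore suffices to rule out that $\zeta_n<d_n$ for all $n$. Assume that this holds. We claim that, with an absolute constant $C_0$,
$$\zeta_k\ge d_k/w,\quad w\ge2\quad\Longrightarrow\quad\Delta^2\ge4^{-k}\,2^{-w}\,w^{-C_0}.\tag{26}$$
Put $w_n=d_n/\zeta_n>1$ for $n\ge k$. Let $K\ge k$ be the first index with $\varepsilon_K>1/(4w^3)$. Recall that $d_{n+1}=\frac12(1+\varepsilon_n)d_n$ and $\kappa_n=\frac12(1-\varepsilon_n)d_n$. For $k\le n<K$, equation (24) and induction give $w_n\le w$ and
$$w_{n+1}\le\frac{1+\varepsilon_n}{1-\varepsilon_n}\Big(w_n-2+\frac2{w_n+1}\Big)\le w_n-2+\frac3{w_n+1}\le w_n-\frac12.$$
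Hence $K-k\le2w$ and $w_n\ge1+(K-n)/2$. Summing the middle inequality then gives $2(K-k)\le w+O(\log w)$. Since $d_K\ge2^{-K}$, we have $\Delta^2=\varepsilon_Kd_K^2\ge4^{-K}/(4w^3)$. This proves (26).

*Part (ii).* Take $\lambda_n=q\kappa_{n-1}^2\xi_n$, which satisfies (25). The numbers
$$u_n=\frac{\kappa_n}{d_{n+1}}=\frac{d_n^2-\Delta^2}{d_n^2+\Delta^2},\qquad n\ge0,$$
decrease. Equation (24) gives
$$\frac{\zeta_{n+1}}{d_{n+1}}\ge u_n\Big(\frac{\zeta_n}{d_n}+qu_{n-1}\kappa_{n-1}\Big),\qquad\text{hence}\qquad\frac{\zeta_k}{d_k}\ge q\,u_k^k\,(1-d_{k-1}).$$
Take $k=\lceil\log_2\mu\rceil$. We have $2^{-n}\le d_n\le2^{-n}+\Delta$ and $\Delta^2\le16^{-\mu}$, so $\zeta_k/d_k\ge q(1-O(1/\mu))$. Thus (26) applies with $w=4\mu+O(1)$. It gives $\Delta^2\ge\mu^{-C_1}16^{-\mu}$ with an absolute constant $C_1$, a contradiction if $C>C_1$.

*Part (iii).* On $\Omega=\{|\xi_0|<4,\ |\xi_1|<4\}$, let
$$F=F_0-\chi\cdot(v_2-e_1),\qquad\chi=\frac q{16}(\xi_0-c)_+^3(\xi_1+4),\qquad[x,y;F]=M(x,y).$$
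The second partial derivatives of $\chi$ satisfy $\chi_{11}=0$ and $0\le\chi_{00},\chi_{01}\le12q\le1$. So $-F''(e_0,e_0)$ and $-F''(e_0,e_1)$ are convex combinations of $e_1$ and $v_2$, and $\|F''\|\le1$. The third partial derivatives of $\chi$ are bounded by $3q$, so $F''$ is $6q$-Lipschitz.

We have $x_1=ce_0$ and $F(x_1)=-\frac12c^2e_1$. With $\tau=qc^3/128$, integration over $[0,2x_1]$ gives
$$A_1e_1=(1-c+\tau)e_1-\tau v_2,\qquad A_1v_2=(1-c)v_2.$$
Therefore
$$x_2=ce_0+\kappa e_1+\zeta_2v_2,\qquad\kappa=\frac{c^2}{2(1-c+\tau)},\qquad\zeta_2=\frac{\tau\kappa}{1-c}.$$

For $n\ge2$, redefine $z_n$ as the Newton iterates of $F_0$ from $z_2=ce_0+\kappa e_1$. Redefine $t_n$ as the Newton iterates of $\varphi$ from $c+\kappa$, and $d_n,\kappa_n,\varepsilon_n$ accordingly. The new $t_2$ is smaller than the old one, so $t_n<t_*$ and $d_n\ge2^{-n}$ still hold.

We have $-F_0(z_2)=\tau\kappa e_1+\frac12\kappa^2e_2$ and $-F_0(z_{n+1})=\frac12k_n^2$. Multiplication by $e_0,\dots,e_{n-1}$ preserves the cone generated by $e_{n-1},e_n$. Moreover, the norm is additive and multiplicative on nonnegative combinations of the $e_i$. Induction with the Neumann series shows that $z_n$ is a nonnegative combination of $e_0,\dots,e_{n-1}$ of norm $t_n$, and that $k_n$ is a nonnegative combination of $e_{n-1},e_n$ of norm $\kappa_n$. These are the only properties of the Newton iterates used to derive (24).

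For $n\ge2$, the nodes $x_{n-1}$ and $2x_n-x_{n-1}$ have $\xi_0=c$ and $|\xi_1|\le2$. There $F=F_0$ and $F'=F_0'$, so $A_n=F_0'(x_n)$ and (24) holds with $\lambda_n=0$. Finally, $d_2/\zeta_2=O(\mu)$. By (26), $\Delta^2\ge e^{-C_2\mu}$ with an absolute constant $C_2$, a contradiction if $C>C_2$. □

## 7. Numerical Examples

In both examples $x_{-1}=x_0=0$, $b=0$, $p=\frac12$ and $c=0.495$. Thus $R_0=1$, $\Delta=0.1$, and $c$ is 99% of the Kantorovich limit.

**Example 1.** In $\mathbb R^2$ with the maximum norm, let
$$F(x)=x-u-\Big(\tfrac14(\xi_1^2-\xi_2^2)+\gamma\xi_1\xi_2\Big)w,\qquad\|u\|=c,\quad\|w\|=1,\quad0<\gamma\le\tfrac12.$$
The derivative is 1-Lipschitz. The usual componentwise divided difference satisfies (h₃) for method (2) with $\omega(s)=\gamma s$. Its Lipschitz and center-Lipschitz constants in either argument equal $\frac12+\gamma$ on every ball about $x_0$.

Take $\gamma=\frac18$. No criterion using only $c$ and these constants of the divided difference can allow $c>0.4$, because $\frac58t^2-t+c$ then has no root. The test of Remark 3 succeeds at $N=6$ (Table 1), where the two sides of (19) are approximately $0.241$ and $0.191$.

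**Example 2.** Let $F(x)=x-c+\frac49(\cos\frac{3x}2-1)$ on $\mathbb R$, so that $q=\frac14$. With these constants, the second criterion in (4) requires $c\le10/27\approx0.370$. The test of Remark 3 for method (3) succeeds at $N=4$, where the two sides of (19) are approximately $0.247$ and $0.145$.

**Table 1.** The majorizing sequences, rounded.

| $n$ | $d_n$ (Example 1) | $\beta_n$ (Example 1) | $d_n$ (Example 2) | $\beta_n$ (Example 2) |
|---|---|---|---|---|
| 1 | 0.5050 | 0 | 0.5050 | 0 |
| 2 | 0.3422 | 0.0146 | 0.2624 | 0.0335 |
| 3 | 0.2158 | 0.0133 | 0.1503 | 0.0338 |
| 4 | 0.1503 | 0.0137 | 0.1084 | 0.0239 |
| 5 | 0.1159 | 0.0099 | | |
| 6 | 0.1030 | 0.0049 | | |

## 8. Conclusions

Both criteria (4) have been weakened. For the Secant method, a Lipschitz condition in one argument is enough. For Kurchatov's method, Proposition 1 improves the criterion for all $q>0$, and for $\mu\ge5$ Theorem 4 reduces the loss against the Kantorovich bound to $16^{3-\mu}$.

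Under (H) with $b=0$, the optimal loss is $16^{-\mu+O(\log\mu)}$ as $\mu\to\infty$. Under the stronger Lipschitz conditions of [1] it is still exponential in $\mu$, but its exact base is not determined here. We do not claim that the Secant criterion (20) is optimal.

## References

1. Argyros, I.K.; Shakhno, S.; Yarmola, H. Extending the convergence domain of methods of linear interpolation for the solution of nonlinear equations. *Symmetry* **2020**, *12*, 1093.
2. Kurchatov, V.A. On a method of linear interpolation for the solution of functional equations. *Dokl. Akad. Nauk SSSR* **1971**, *198*, 524–526.
3. Shakhno, S.M. Nonlinear majorants for investigation of methods of linear interpolation for the solution of nonlinear equations. In Proceedings of ECCOMAS 2004, Jyväskylä, Finland, 2004.
4. Kantorovich, L.V.; Akilov, G.P. *Functional Analysis*; Pergamon Press: Oxford, UK, 1982.
5. Potra, F.A. An error analysis for the secant method. *Numer. Math.* **1982**, *38*, 427–445.
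6. Potra, F.A.; Pták, V. *Nondiscrete Induction and Iterative Processes*; Pitman: Boston, MA, USA, 1984.
7. Argyros, I.K. New sufficient convergence conditions for the secant method. *Czechoslovak Math. J.* **2005**, *55*, 175–187.
8. Argyros, I.K.; Hilout, S. Weaker convergence conditions for the secant method. *Appl. Math.* **2014**, *59*, 265–284.
9. Argyros, I.K. A Kantorovich-type analysis for a fast iterative method for solving nonlinear equations. *J. Math. Anal. Appl.* **2007**, *332*, 97–108.
10. Argyros, I.K.; George, S. Improved convergence analysis for the Kurchatov method. *Nonlinear Funct. Anal. Appl.* **2017**, *22*.
11. Hernández-Verón, M.A.; Hueso, J.L.; Martínez, E. Influence of symmetric first-order divided differences on Secant-like methods. *Carpathian J. Math.* **2024**, *40*, 47–64.
12. Ypma, T.J. The effect of rounding errors on Newton-like methods. *IMA J. Numer. Anal.* **1983**, *3*, 109–118.
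13. Allgower, E.L.; Böhmer, K.; Potra, F.A.; Rheinboldt, W.C. A mesh-independence principle for operator equations and their discretizations. *SIAM J. Numer. Anal.* **1986**, *23*, 160–169.
14. Esparza, J.; Kiefer, S.; Luttenberger, M. Newtonian program analysis. *J. ACM* **2010**, *57*, Article 33.
15. Pivoteau, C.; Salvy, B.; Soria, M. Algorithms for combinatorial systems: well-founded systems and Newton iterations. arXiv:1109.2688.
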